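\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist{nosep,leftmargin=1.4em}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dep}{dep}

\title{Tight Work Separations for Warm Starts\\of the Simplex Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A warm start for the simplex method is usually judged by its overlap with an optimal basis or by the number of pivots that remain. \citet{parker} proved that, on a linear program (LP) with $m$ rows, two starts that agree on both can differ by a factor $\Theta(\sqrt m)$ in the number of nonzeros that dual steepest edge computes. Their theorem covers that one rule, and the ratio on their LP drops to a constant if each iteration pays a cost linear in $m$ or the basis is refactorized at fixed intervals. We determine the worst case and remove both restrictions. In their measure of work, the largest possible ratio lies between $m-2$ and $m$, and a minimum-cost-flow LP reaches $m-2$ under every dual pivot rule. For the total work of an exact LU-based solver, with full pricing, periodic refactorization and the best elimination order, the largest ratio is $\Theta(m^2)$. This too is reached under every rule, on sparse LPs whose starts and optimal basis have no fill. Under dual steepest edge, the quadratic ratio occurs even when each start has a single wrong column.
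\end{abstract}

\section{Introduction}

The simplex method can begin at any suitable basis, and a well-chosen one can spare it most of its pivots. Such bases are now predicted by neural networks \citep{fan,lu}. A predictor is trained to recover as much of an optimal basis as it can, and its success is commonly reported as a reduction in pivots. Both quantities stand in for the work the solver performs, so it matters how far from that work they can be.

\citet{parker} gave the first answer we know of. On a minimum-cost-flow LP with $m$ rows, they exhibit two starts, A and B, that each lack $\Theta(m^{3/4})$ optimal columns and take equally many pivots under dual steepest edge (DSE). The solve-vector work $K$, which counts the nonzeros in the results of the linear solves, is $\Theta(\sqrt m)$ times larger from B than from A, and $\Theta(m^{1/4})$ times larger than from the cold start. They also identify the limits of the example. The paths depend on the pivot rule. Computing the initial DSE weights row by row hides the gap. Most importantly, the gap becomes a constant in a solver that spends linear time per iteration or refactorizes at fixed intervals. This leaves open whether, for such a solver on a sparse LP, overlap and pivot count are adequate proxies after all.

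We show that they are not. In each of these cost models, starts with equal overlap and pivot count can be as far apart as the model permits (Table~\ref{tab:summary}).

\begin{table}[ht]
\centering\small
\caption{Largest work ratios on LPs with $m$ rows. Warm starts A and B have equal overlap and pivot count, and take fewer pivots than the cold start. The measures are defined in \S\ref{sec:main}, and the upper bounds are those of Proposition~\ref{prop:upper}.}
\label{tab:summary}
\begin{tabular}{lccc}\toprule
Ratio & Parker et al.\ (DSE) & Here (every rule) & Upper bound\\\midrule
Solve-vector work, B to A & $\Theta(m^{1/2})$ & $\ge m-2$ & $m$\\
Solve-vector work, B to cold & $\Theta(m^{1/4})$ & $\Theta(m)$ & $m$\\
With initial DSE weights, B to A & $1+o(1)$ & $\Theta(m)$ & $m$\\
Total work, B to A & $O(1)$ & $\Theta(m^2)$ & $m^2+1$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
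\begin{itemize}
\item \textbf{Solve-vector work.} We raise the separation from $\Theta(\sqrt m)$ to its optimal value, including the leading constant, for all dual pivot rules at once (\S\ref{sec:K}).
\item \textbf{Total work.} We prove an optimal $\Theta(m^2)$ separation in a model that charges for full pricing and refactorization. Both starts are trivial to factorize, but one forces every rule through sparse bases all of whose LU factorizations are nearly dense. A linear gap remains under any refactorization schedule (\S\ref{sec:W}).
\item \textbf{Overlap.} Under DSE the quadratic gap holds at overlap $1-1/m$, the highest a nonoptimal start can have (\S\ref{sec:one}). For statements about all rules, our trade-off between overlap and gap is tight from $\sqrt m$ wrong columns on, provided the optimal basis is trivial to factorize (\S\ref{sec:upper}).
\end{itemize}

\section{Related work}

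\textbf{Warm starts and the cost of a pivot.}
The closest work is Theorem~1 of \citet{parker}, and we know of no later improvement of it. We take from them the question, the measure $K$, the comparison of one cold and two warm starts, and the control of equal nonzero counts. One of the two families of bases in Appendix~\ref{app:K} is their family, moved from a path to a tree. The practical importance of sparse solve vectors was established by \citet{hall}, and \citet{huangfu} describe a modern dual simplex implementation. For some combinatorial problems, running time can be bounded through a norm of the prediction error \citep{dinitz,sakaue}. Corollary~\ref{cor:proxy} shows that such norms can rank simplex starts in the wrong order by a linear factor.

\textbf{Fill in sparse elimination.}
\citet{lipton} showed that most sparse graphs with a large enough constant average degree have quadratic fill in every elimination order. They use the fact, due to \citet{erdos}, that in such a graph any two large vertex sets are joined by an edge. We start from the same fact. Their argument concerns diagonal pivots and disregards cancellation, whereas a simplex code may pivot anywhere. We cover arbitrary pivots and cancellation through an approximate form of the additive support inequality known from MDS codes and from the uncertainty principle of \citet{tao}.

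\textbf{LPs with prescribed paths.}
Deforming a simple polyhedron while keeping its combinatorics is the standard way to force long simplex paths \citep{klee,amenta}, and \citet{goldfarb} steer steepest edge by rescaling coordinates. We use both ideas, but to make pivots expensive on a path of linear length. The skeleton of our second LP is a linear multiple-choice knapsack problem, whose basis structure is classical \citep{glover,sinha}.

\section{Equal overlap and pivots permit the largest possible gaps}
\label{sec:main}

We consider LPs $\min\{c^\top x: Ax=b,\ x\ge0\}$, where $A$ has full row rank $m$ and includes any slack columns. Arithmetic is exact. A start that lacks $r$ columns of the optimal basis $B^\star$ has \emph{overlap} $1-r/m$. At a dual-feasible basis $B$, the dual simplex method lets some basic variable $x_p<0$ leave and finds the entering column $a_q$ by the ratio test. A claim holds \emph{under every pivot rule} if it holds for every sequence of such choices. DSE \citep{forrest} chooses the negative variable with the largest score $x_p^2/\|\rho_p\|_2^2$, where $\rho_p=B^{-\top}e_p$.

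\textbf{Solve-vector work.} Following \citet{parker}, $K$ is the sum over the pivots of
\[
\nnz(\rho_p)+\nnz(\alpha_q)+\nnz(\tau),\qquad \alpha_q=B^{-1}a_q,\quad \tau=B^{-1}\rho_p .
\]
Computing the initial DSE weights with one solve per row outputs $J=\nnz(B^{-1})$ further nonzeros, where $B$ is the start.

\textbf{Total work.} A \emph{factorization} of $B$ is an identity $PBQ=LU$ with permutation matrices $P,Q$, unit lower triangular $L$ and upper triangular $U$. Its \emph{size} is $\nnz(L)+\nnz(U)-m$. Its \emph{cost} is $\sum_k\nnz(Le_k)\nnz(U^\top e_k)$, which counts the entries that sparse Gaussian elimination touches, summed over its steps. Entries that cancel are not counted. A dense factorization has size $m^2$ and cost about $m^3/3$. Let $\mu(B)$ be the least cost of a factorization of $B$. For a fixed update limit $\nu\ge1$, the total work of a path $B^{(0)},\dots,B^{(N)}$ is
\begin{equation}
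\label{eq:W}
W=N\nnz(A)+\sum_{0\le i<N,\ \nu\mid i}\mu\big(B^{(i)}\big).
\end{equation}
Up to a factor depending on $\nu$, this is the operation count of a solver that prices every column, refactorizes after every $\nu$ product-form updates, and is given the best elimination order for free. It contains both of the charges that close the gap on the LP of Parker et al.

We call a basis \emph{peelable} if repeatedly pivoting on an entry that is alone in its remaining row or column leaves a matrix of order at most two. Such pivots change no other entry and can be found in linear total time. A peelable basis has no fill, and $\mu(B)\le\nnz(B)+1$.

\subsection{The gap in solve-vector work is linear}
\label{sec:K}

\begin{theorem}[Linear ratio under every pivot rule]
\label{thm:K}
For all $r\ge1$ and $m\ge2r+2$ there are two explicit minimum-cost-flow LPs, the \emph{broom} and the \emph{star}, with $m$ rows, fewer than $3m$ columns and integer data of absolute value at most $m$. Each has a unique nondegenerate optimal basis and three dual-feasible starts for which, under every pivot rule,
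\begin{center}\small
\begin{tabular}{lcccc}\toprule
Start & Overlap & Pivots & $K$ on the broom & $K$ on the star\\\midrule
Cold (all-slack) & $2/m$ & $m-2$ & & $4m-r-8$\\
Warm A & $1-r/m$ & $r$ & $3r$ & $3r$\\
Warm B & $1-r/m$ & $r$ & $\ge3r(m-2r)$ & $\ge r(2m-3r)$\\\bottomrule
\end{tabular}
\end{center}
All bases are peelable, and all bases on the warm paths have the same number of nonzeros. On the broom, $K_B/K_A\ge m-2r$. On the star, $J\le4m$ for each start, so
\[
K_B/K_{\mathrm{cold}}\ge r/8\qquad\text{and}\qquad (J_B+K_B)/(J_A+K_A)\ge r/11 .
\]
Both bounds are linear in $m$ for $r=\lfloor m/2\rfloor-1$.
\end{theorem}

\begin{corollary}[The closer start can be linearly costlier]
\label{cor:proxy}
Let $r\ge2$ and begin warm B one pivot later on the broom. It then has higher overlap and fewer pivots than warm A, and at least $(1-1/r)(m-2r)$ times its solve-vector work. After rescaling some costs and demands, it also has a smaller objective gap, and its primal and dual solutions are closer to optimal in any prescribed norms.
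\end{corollary}

In warm B, almost all nodes have a dual value that is $r$ too large. Exactly one arc is infeasible at each step, and pivoting on it lowers almost all dual values by one, so the pivot rule has nothing to decide. Warm A repairs one isolated node per pivot. On the broom, the ratio $m-2r$ holds for each of the three solve vectors separately, so it also applies to rules that never form $\tau$.

\subsection{The gap in total work is quadratic}
\label{sec:W}

A linear charge per iteration absorbs $K$ entirely, so a gap in $W$ needs a different cause. We obtain it from the factors of bases in the middle of the path. Hidden constants below may depend on $\varepsilon$ and $\nu$.

\begin{theorem}[Quadratic ratio with full pricing and refactorization]
\label{thm:W}
For every $0<\varepsilon\le1/2$ there is an integer $d$ with the following property. Let $r$ be sufficiently large, $m\ge r+d$ and $N=\lceil2/\varepsilon\rceil r$. There is an LP with $m$ rows, $O(m)$ columns, at most $d+2$ nonzeros per column and rational entries of $O(\log m)$ bits. It has a unique nondegenerate optimal basis and three dual-feasible starts for which, under every pivot rule,
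\begin{center}\small
\begin{tabular}{lccc}\toprule
Start & Overlap & Pivots & Total work $W$\\\midrule
Cold (all-slack) & $1-r/m$ & $2N$ & $\Theta(Nm)$\\
Warm A & $1-r/m$ & $N$ & $\Theta(Nm)$\\
Warm B & $1-r/m$ & $N$ & $\Theta\big(N(m+r^3)\big)$\\\bottomrule
\end{tabular}
\end{center}
The three starts, $B^\star$ and all bases on the cold and warm-A paths are peelable. All bases on the warm paths have the same number of nonzeros. On at least $(1-\varepsilon)N$ consecutive bases of warm B's path, every factorization has size at least $(1-\varepsilon)r^2$ and cost at least $(1-\varepsilon)r^3/3$. Thus $W_B/W_A$ and $W_B/W_{\mathrm{cold}}$ are $\Theta(1+r^3/m)$, which is $\Theta(m^2)$ for $m=r+d$.
\end{theorem}

\begin{corollary}[No refactorization schedule closes the gap]
\label{cor:schedule}
The same LP has two starts with overlap $1-r/m$ and equal nonzero counts that take exactly $r$ pivots under every rule. From the first, the solve takes $O(rm)$ operations under every refactorization schedule. Merely factorizing the second costs at least $(1-\varepsilon)r^3/3$. For $m=r+d$ the ratio is $\Omega(m)$.
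\end{corollary}

At the overlap used by Parker et al., $r=\Theta(m^{3/4})$, Theorem~\ref{thm:W} gives a ratio of $\Theta(m^{5/4})$ where their LP gives a constant. With $r=\lfloor m/\log m\rfloor$ the overlap tends to one and the ratio is $m^{2-o(1)}$. The initial DSE weights cost $O(Nm)$ from each start, so charging for them changes nothing. Both warm paths have $K=\Theta(Nr)$, so solve-vector work does not predict the gap either (Appendix~\ref{app:counts}).

The bases of the construction are windows of consecutive columns, and each pivot slides the window one step toward the optimum. The two warm starts approach from opposite sides. Each structural column carries $d$ small extra entries that do not affect the path. On A's side they lie in rows whose slacks stay basic, where they cause no fill. Strictly between B's start and the optimum, they are scattered at random over the other rows.

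\subsection{One wrong column suffices under steepest edge}
\label{sec:one}

\begin{theorem}[Quadratic ratio next to the optimum]
\label{thm:one}
For all sufficiently large $m$ there is an LP with $m$ rows, $O(m)$ columns, $O(1)$ nonzeros per column and rational entries of $O(\log m)$ bits. It has a unique nondegenerate optimal basis and two dual-feasible starts for which, under DSE and with $N=\Theta(m)$,
\begin{center}\small
\begin{tabular}{lccc}\toprule
Start & Overlap & Pivots & Total work $W$\\\midrule
Warm A & $1-1/m$ & $N$ & $\Theta(m^2)$\\
Warm B & $1-1/m$ & $N$ & $\Theta(m^4)$\\\bottomrule
\end{tabular}
\end{center}
No ties occur, both starts and $B^\star$ are peelable, and the nonzero counts of the bases on the two paths agree step by step.
\end{theorem}

Here each start and the optimum lie over adjacent corners of a polygon, and DSE takes the long way around. On the way it drops a constant fraction of the optimal columns and later brings them back. Their temporary replacements are harmless for A and have dense factors for B.

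\subsection{The ratios cannot be larger}
\label{sec:upper}

Call a basis \emph{strict} if all its nonbasic reduced costs are positive. Every basis on the paths above is strict.

\begin{proposition}[Matching upper bounds]
\label{prop:upper}
(a) If two paths on one LP have $N'\ge N\ge1$ pivots, then $K\le mK'$, $J+K\le m(J'+K')$ and $W\le(m^2+1)W'$.

(b) Suppose that the optimal basis $B^\star$ is peelable, that a start lacks $r\ge1$ of its columns, and that all bases reachable from the start, itself included, are strict. Then some path from it has $W=O\big(N(r\nnz(A)+r^3)\big)$, where $N$ is the length of that path.
\end{proposition}

Part (a) gives the last column of Table~\ref{tab:summary}. Under the hypotheses of (b), a ratio that holds for every rule between starts with equal pivot counts is $O(r+r^3/m)$. Theorem~\ref{thm:W} matches this for all $r\ge\sqrt m$. The case $r=1$ shows that Theorem~\ref{thm:one} cannot extend to every rule.

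\section{Limitations and conclusion}

\textbf{Limitations.}
\begin{itemize}
\item \textbf{Solver model.} The lower bounds on $W$ concern Gaussian elimination. The bound on size applies to any method that writes down LU factors, and still gives a linear ratio at a fixed update limit. Methods that keep no such factors, such as the dynamic inverse of \citet{brand}, are not covered.
\item \textbf{Exact arithmetic.} The extra entries in Theorems~\ref{thm:W} and~\ref{thm:one} are inverse polynomial in $m$. A code that drops tiny entries or solves iteratively could avoid the fill.
\item \textbf{Worst-case instances.} These two constructions are randomized and have large constants. Like Parker et al., we assume that presolve is off. We report no experiments and claim nothing about typical LPs.
\end{itemize}

\textbf{Conclusion.} Equal overlap, equal pivot counts and equal nonzero counts put no constraint on the order of the worst-case work ratio beyond the trivial one. That ratio is linear in the number of rows for solve vectors and quadratic for the total work of an LU-based solver, whatever the dual pivot rule.

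\appendix

\section{Proof of Theorem~\ref{thm:K} and Corollary~\ref{cor:proxy}}
\label{app:K}

In all proofs, $y=B^{-\top}c_B$ is the dual solution of a basis and $\bar c_j=c_j-a_j^\top y$ is a reduced cost. A pivot on $x_p<0$ moves $y$ along $-\rho_p$ until a nonbasic reduced cost reaches zero. By complementary slackness, a strict basis with positive basic values is the unique optimal basis. The following standard observation spares us all ratio tests.

\begin{lemma}
\label{lem:exchange}
Let $B$ and $B'$ be strict bases, where $B'$ arises from $B$ by replacing column $p$ with column $q$. If $x_p<0$ at $B$ and $p$ leaves, then $q$ is the unique winner of the ratio test.
\end{lemma}
\begin{proof}
The difference $y'-y$ is orthogonal to the common columns, so $y'=y-\theta\rho_p$. Here $\theta$ is the reduced cost of $p$ at $B'$, which is positive. Along the segment from $y$ to $y'$, the reduced cost of $q$ falls from a positive value to zero. Every column outside both bases has positive reduced cost at both ends, and hence throughout.
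\end{proof}

\subsection{The two networks}

Put $n=m-r-1\ge r+1$. Let $T$ be a tree on $n$ nodes, rooted at a hub $h$, with distinguished childless nodes $f_1,\dots,f_r$. Write $\dep(j)$ for the distance of $j$ from $h$.
\begin{itemize}
\item In the \emph{star}, all nodes other than $h$ are children of $h$.
\item In the \emph{broom}, a path of $n-r$ nodes, the handle, begins at $h$. The node $f_i$ is a child of the last handle node for odd $i$, and of $h$ for even $i$.
\end{itemize}
The $m$ rows are the nodes of $T$, a depot $g$ and further nodes $o_1,\dots,o_r$. There is also a node $0$ that has no row, with $y_0=0$. The arc $i\to j$ has column $e_j-e_i$, where $e_0=0$. The demands are $b_g=b_h=-m$ and $b_j=1$ otherwise. The arcs are:
\begin{itemize}
\item a slack $v_j\colon j\to0$ of cost $0$ for every row $j$;
\item an arc $u_j$ of cost $1$ into every row $j\ne g,h$, coming from the parent of $j$ if $j\in T$ and from $0$ if $j=o_i$;
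\item arcs $w_1\colon0\to f_1$ and $w_i\colon g\to f_i$ for $2\le i\le r$, where each $w_i$ costs $\dep(f_i)+i$.
\end{itemize}
There are $2m-2+r$ columns, and all costs are at most $n$.

We use the usual description of network bases \citep{ahuja}. They are the spanning trees, and they are peelable leaf by leaf. The vector $\rho_p$ is, up to sign, the indicator of the nodes that deleting the tree arc $p$ separates from $0$. The support of $B^{-1}(e_j-e_i)$ is the tree path between $i$ and $j$.

\subsection{The cold and warm-A paths}

For a set $S$ of rows other than $g$ and $h$, let $B(S)=\{u_j:j\in S\}\cup\{v_j:j\notin S\}$. This is a spanning tree. Its dual solution has $y_j=0$ for $j\notin S$, and for $j\in S$ the value $y_j$ is one more than the value at the tail of $u_j$. Hence $y\ge0$, and $y_j\le\dep(j)$ on $T$. The nonbasic arcs $u_j$ and $v_j$ have reduced cost at least $1$, and $w_i$ has reduced cost at least $i$. So $B(S)$ is strict.

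Delete node $0$ and consider the components of the basis. A basic $u_j$ carries the number of nodes of its component at or below $j$. A basic $v_j$ with $j\ne g,h$ carries minus the size of its component. Finally, $v_g=m$ and $v_h\ge m-n+1>0$. The negative variables are therefore exactly the $v_j$ with $j\notin S\cup\{g,h\}$. By Lemma~\ref{lem:exchange}, pivoting on $v_j$ leads to $B(S\cup\{j\})$. The largest $S$ gives the unique nondegenerate optimal basis
\[
B^\star=\{v_g,v_h\}\cup\{u_j:j\ne g,h\},
\]
and every path from $B(S)$ has $m-2-|S|$ pivots.

The cold start is $B(\emptyset)$. Warm A omits only $o_1,\dots,o_r$ from $S$. In a pivot at some $o_i$, each solve vector has one nonzero, so $K_A=3r$. In a pivot at a leaf $j$ of the star, $\rho_p$ and $\tau$ have one nonzero each, and $\alpha_q$ is supported on $v_j$ and $v_h$. Hence $K_{\mathrm{cold}}=3r+4(n-1)=4m-r-8$ on the star.

\subsection{The warm-B path is forced}

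Let $B_0=B^\star$, and for $1\le k\le r$ let
\[
B_k=\big(B^\star\setminus\{v_h,u_{f_1},\dots,u_{f_{k-1}}\}\big)\cup\{w_1,\dots,w_k\},
\qquad C_k=T\setminus\{f_1,\dots,f_{k-1}\}.
\]
In $B_k$, each $f_i$ with $i<k$ hangs from $w_i$, and the subtree $C_k$ hangs from $w_k$. So $B_k$ is a spanning tree. Warm B is $B_r$.

The dual solution of $B_k$ has $y_g=0$, $y_{o_i}=1$, $y_{f_i}=\dep(f_i)+i$ for $i<k$, and $y_j=\dep(j)+k$ on $C_k$. The nonbasic reduced costs are $y_j>0$ for $v_j$ with $j\ne g$, then $k-i$ for $u_{f_i}$ with $i<k$, and $i-k$ for $w_i$ with $i>k$. So $B_k$ is strict.

Summing the demands over $C_k$ gives $w_k=n-k-m<0$. All other basic values are positive:
\begin{itemize}
\item $w_i=1$ for $i<k$, and $u_{o_i}=1$ for all $i$;
\item $v_g=m-\sum_{i=2}^kw_i\ge m-r$;
\item for $j\in C_k\setminus\{h\}$, let $D$ be the set of nodes of $C_k$ at or below $j$. Then $u_j=|D|$ if $f_k\notin D$, and $u_j=|D|-w_k$ otherwise.
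\end{itemize}
Thus $w_k$ must leave, and Lemma~\ref{lem:exchange} shows that the next basis is $B_{k-1}$. The entering arc is $u_{f_{k-1}}$ for $k\ge2$ and $v_h$ for $k=1$. On both warm paths the entering and leaving columns always have equally many nonzeros, so every basis on them has $\nnz(B^\star)$ nonzeros.

\subsection{Counting nonzeros}

At $B_k$, the vector $\rho_p$ is the indicator of $C_k$, which has $n-k+1\ge m-2r$ nodes. For $j\in C_k$, take the first arc on the tree path from $j$ to $0$. Up to sign, its entry in $\tau$ is the number of nodes of $C_k$ that it separates from $0$, which is positive. Hence $\nnz(\tau)\ge|C_k|$.

On the broom, the entering arc joins a node outside $C_k$ to the end of the handle opposite the parent of $f_k$. Its tree path contains the $n-r-1$ handle arcs, $u_{f_k}$ and $w_k$. So $\nnz(\alpha_q)\ge m-2r$, and $K_B\ge3r(m-2r)$.

On the star,
\[
K_B\ge\sum_{k=1}^r\big(2(n-k+1)+1\big)=r(2m-3r)\ge rm/2 .
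\]
In each of its three starts, every node is within four tree arcs of node $0$, so $J\le4m$. The stated ratios follow from $K_{\mathrm{cold}}\le4m$ and $J_A+K_A\le11m/2$. This proves Theorem~\ref{thm:K}.

For Corollary~\ref{cor:proxy}, the start $B_{r-1}$ has $r-1$ wrong columns, $r-1$ pivots and $K\ge3(r-1)(m-2r)$. Multiply the demand of every $o_i$ and the cost of every $u_{o_i}$ by $\Lambda>0$. These rows interact with no others, so all legal paths and all supports are unchanged. The errors $x-x^\star$ and $y-y^\star$ and the objective gap of $B_{r-1}$ do not depend on $\Lambda$. Those of warm A are nonzero and scale with $\Lambda$, $\Lambda$ and $\Lambda^2$. A large $\Lambda$ gives the claim. \qed

\section{Small sparse perturbations that force dense factors}
\label{app:fill}

This appendix proves the two tools for Theorems~\ref{thm:W} and~\ref{thm:one}. A few random entries per column make every factorization nearly dense (Lemma~\ref{lem:random}), and small enough entries leave a simplex path intact (Lemma~\ref{lem:perturb}).

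\subsection{A support inequality implies fill}

For an integer $s\ge1$, call a real matrix $G$ of order $r$ \emph{$s$-spread} if
\begin{equation}
\label{eq:spread}
\nnz(x)+\nnz(Gx)>r-2s\qquad\text{whenever }\nnz(x)\ge s,
\end{equation}
and the same holds for $G^\top$.

\begin{lemma}
\label{lem:fill}
Every factorization of a nonsingular $s$-spread matrix of order $r$ has size at least $r^2-16sr$ and cost at least $r^3/3-10sr^2$.
\end{lemma}
\begin{proof}
Permuting rows and columns preserves the property, so assume $G=LU$. The vector $x^k=U^{-1}e_k$ is supported on $\{1,\dots,k\}$ and is nonzero in position $k$. Its image $Gx^k=Le_k$ vanishes in the first $k-1$ positions. Call $k$ \emph{light} if $k>4s$ and $\nnz(x^k)<s$.

Suppose that at least $s$ indices are light. Then the supports of their vectors cover at least $s$ positions. Adding these supports one at a time, we find a subfamily whose union has at least $s$ and fewer than $2s$ elements. A generic linear combination $x$ of this subfamily has that union as its support, and $Gx$ vanishes in the first $4s$ positions. Thus $\nnz(x)+\nnz(Gx)<r-2s$, contradicting (\ref{eq:spread}).

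So fewer than $s$ indices are light. For every other $k>4s$, we have $s\le\nnz(x^k)\le k$, and (\ref{eq:spread}) gives
\[
\nnz(Le_k)\ge(r-k+1)-2s .
\]
The same argument for $G^\top$ and the vectors $L^{-\top}e_k$ gives this bound for $\nnz(U^\top e_k)$. Both bounds hold for all but at most $6s$ indices.

Compare with a dense factorization, in which both counts equal $r-k+1$. An index satisfying both bounds loses at most $4s$ in size and $4sr$ in cost. Any other index loses at most $2r$ in size and $r^2$ in cost. The dense totals are $r^2$ and at least $r^3/3$.
\end{proof}

\subsection{Random entries give the inequality}

\begin{lemma}
\label{lem:random}
For every $0<\varepsilon<1$ there are integers $d$ and $R$ such that the following holds for all sufficiently large $r$ and all $\eta>0$. Take any real matrix of order $r$ in which at least $r-2$ columns are marked. Suppose each marked column has a set of at least $r-3$ eligible rows, in which it is zero. Independently for each marked column, choose a uniformly random set of $d$ eligible rows and fill them with independent uniform values from $\{\eta,2\eta,\dots,R\eta\}$. With probability at least $1-3\cdot2^{-r}$, the resulting matrix $G$ is singular or all its factorizations have size at least $(1-\varepsilon)r^2$ and cost at least $(1-\varepsilon)r^3/3$.
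\end{lemma}
\begin{proof}
Let $\delta=\varepsilon/31$, $s=\lceil\delta r\rceil$, $d=\lceil6/\delta^2\rceil$ and $R=\lceil16^{1/\delta}\rceil$. For large $r$ we have $30s\le\varepsilon r$. By Lemma~\ref{lem:fill}, it suffices to show that $G$ is $s$-spread with the stated probability.

\emph{Positions.} Fix $s$ rows and $s$ columns. At least $s-2$ of the columns are marked, and each avoids the $s$ rows with probability at most $(1-(s-3)/r)^d$. The probability that some $s\times s$ submatrix contains no chosen position is therefore at most
\[
4^r\exp\big(-d(s-2)(s-3)/r\big)\le4^re^{-3r}\le2^{-r}
\]
for large $r$. From now on, fix positions that meet every $s\times s$ submatrix.

\emph{Values.} Suppose that $x$ violates (\ref{eq:spread}) and has support $X$. Then $|X|\ge s$, and $Gx$ has at least $|X|+2s$ zeros. Fewer than $s$ rows have no chosen position in the columns $X$. So there is a set $Y$ of $|X|+s$ rows, each with a chosen position in $X$, such that the submatrix $G_{YX}$ has a kernel vector without zero entries.

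Fix a pair $(X,Y)$ with these sizes and this property of the positions. We bound the probability that such a kernel vector exists. Reveal the rows of $G_{YX}$ one at a time. Let $V_i\subseteq\mathbb R^X$ be the common kernel of the first $i$ rows. Call step $i$ \emph{idle} if $V_{i-1}$ contains a vector without zero entries and $V_i=V_{i-1}$.

Given the earlier rows, step $i$ is idle with probability at most $1/R$. To see this, fix a vector $z\in V_{i-1}$ without zero entries, and fix all entries of row $i$ but one of its random entries. At most one value of that entry makes the row orthogonal to $z$. Consequently, any $s$ given steps are all idle with probability at most $R^{-s}$.

If the final kernel contains a vector without zero entries, then so does every $V_i$. The dimension drops at most $|X|$ times, so at least $s$ steps are idle. There are at most $2^r$ sets of steps and $4^r$ pairs $(X,Y)$. Hence (\ref{eq:spread}) fails with probability at most $8^rR^{-s}\le2^{-r}$. Once the positions are fixed, the argument is symmetric in rows and columns, so the same bound holds for $G^\top$.
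\end{proof}

In a direct sum $G\oplus G'$, every pivot lies in one block and leaves the other unchanged. Any factorization of the sum thus restricts to one of $G$, and the lower bounds for $G$ hold for the sum.

\subsection{Small entries preserve the path}

\begin{lemma}
\label{lem:perturb}
Consider an LP with $m\ge2$ rows and $m^{O(1)}$ columns, a list of its bases, and a matrix $E$ of the same shape as $A$. Suppose that all entries of $A,b,c,E$ and of the inverses of the listed bases are $m^{O(1)}$ in absolute value. For every constant $C$ there is an integer $C'$, depending only on $C$ and these bounds, with the following property. Replacing $A$ by $A+\eta E$ with $\eta=m^{-C'}$ keeps the listed bases nonsingular, and changes their inverse entries, basic values, reduced costs and DSE scores by at most $m^{-C}$.
\end{lemma}
\begin{proof}
Let $E_B$ consist of the columns of $E$ indexed by $B$. If $\eta\|B^{-1}\|\|E_B\|\le1/2$, the Neumann series gives
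\[
\|(B+\eta E_B)^{-1}-B^{-1}\|\le2\eta\|B^{-1}\|^2\|E_B\|\le\eta\,m^{O(1)} .
\]
Basic values, reduced costs and the weights $\|\rho_p\|_2^2$ therefore change by $\eta\,m^{O(1)}$. The same holds for the scores, because $a_p^\top\rho_p=1$ bounds the weights below by $m^{-O(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:W} and Corollary~\ref{cor:schedule}}
\label{app:W}

We first build an LP with forced paths and peelable bases, and then perturb it. Take $d$ and $R$ from Lemma~\ref{lem:random}, and put $n=r-1$.

\subsection{The sliding-window LP}

The rows are a clock row $0$, slot rows $1,\dots,n$, and $m-r\ge d$ spare rows. In this appendix, $e_0$ is the unit vector of the clock row. The right-hand side is $4N-1$ in the clock row, $2$ in the slot rows and $1$ in the spare rows. Each spare row has a unit slack column of cost $0$.

The remaining columns are numbered $0,\dots,3N+n$. Write each $j\ge1$ as $j=\lambda(j)n+\sigma(j)$ with $1\le\sigma(j)\le n$, and set
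\[
a_0=-e_0,\qquad a_j=e_{\sigma(j)}+\lambda(j)e_0,\qquad
c_0=\dots=c_n=0,\qquad c_{j+n}=c_j+j\quad(j\ge1).
\]
For $0\le k\le3N$, let $B_k$ consist of the window of columns $k,\dots,k+n$ and the spare slacks. Then $B_0$ is the all-slack basis. For $k\ge1$ we have $e_0=a_{k+n}-a_k$ and $e_{\sigma(j)}=a_j-\lambda(j)e_0$. So $B_k$ is a basis, and its inverse has integer entries of size $O(N/n)$.

\textbf{Strictness.} The dual solution of $B_k$ has $y_0=k$. Therefore $\bar c_0=k$, and
\[
\bar c_{j+n}-\bar c_j=j-k\qquad(j\ge1).
\]
Thus $\bar c_j>\bar c_{j+n}$ for $1\le j<k$, and $\bar c_j>\bar c_{j-n}$ for $j>k+n$. From any nonbasic $j\ge1$, steps of length $n$ lead into the window, where the reduced cost is zero. So $B_k$ is strict.

\textbf{Basic values.} For $k\ge1$ we have $\sum_{j=k}^{k+n-1}\lambda(j)=k-1$, since the sum is zero for $k=1$ and grows by one with each shift. The slot rows give $x_j=2$ for $k<j<k+n$, and $x_k+x_{k+n}=2$. The clock row then reads $2(k-1)+x_{k+n}=4N-1$, so
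\[
x_k=2(k-2N)+1,\qquad x_{k+n}=2(2N-k)+1 .
\]
For $k=0$ we have $x_0=1-4N$ and $x_1=\dots=x_n=2$. The spare slacks equal $1$.

Hence $B^\star=B_{2N}$ is the unique optimal basis, and it is nondegenerate. For $k<2N$ the only negative variable is $x_k$, and Lemma~\ref{lem:exchange} gives $B_{k+1}$ as the next basis. For $k>2N$ the only negative variable is $x_{k+n}$, and the next basis is $B_{k-1}$. We take $B_0$ as the cold start, $B_N$ as warm A and $B_{3N}$ as warm B. Their windows are disjoint from that of $B^\star$, which gives the stated overlaps and pivot counts.

\subsection{Plain and hard columns}

Every column $j>n$ now receives $d$ further nonzeros.
\begin{itemize}
\item A column with $2N+n<j<3N$ is \emph{hard}. It receives random entries as in Lemma~\ref{lem:random}, with the slot rows other than $\sigma(j)$ as its eligible rows.
\item Every other column $j>n$ is \emph{plain}. It receives the entry $\eta$ in each of the first $d$ spare rows.
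\end{itemize}
Before this change, all basic values and nonbasic reduced costs of the $B_k$ were nonzero integers. By Lemma~\ref{lem:perturb}, one value $\eta=m^{-O(1)}$ preserves all their signs for every outcome of the random choices. The optimal basis and the three forced paths are therefore unchanged. All entries have $O(\log m)$ bits, and $\nnz(A)=\Theta(m)$. Since $N>n$, every window column on the warm paths has exactly $d+2$ nonzeros, so all bases on them have the same count.

A basis $B_k$ without hard columns is peelable. For $k=0$ it is diagonal. For $k\ge1$, first pivot on the spare slacks, which removes the spare rows. Then every slot row other than $\sigma(k)$ has a single entry, and pivoting on these leaves a matrix of order two. This covers all $k\le2N$ and $k=3N$.

For $2N+r\le k\le3N-r$, all window columns are hard. Then $B_k=G_k\oplus I$, where $G_k$ is nonsingular of order $r$ and is distributed as in Lemma~\ref{lem:random}. With probability at least $1-3N2^{-r}>0$, the size and cost bounds of that lemma hold for all these bases at once. Fix such an outcome.

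\subsection{Work along the paths}
\label{app:counts}

Peelable bases have $\mu=O(m)$, so (\ref{eq:W}) gives $W_A=\Theta(Nm)$ and $W_{\mathrm{cold}}=\Theta(Nm)$. Warm B visits $N-2r+1\ge(1-\varepsilon)N$ consecutive bases with $\mu\ge(1-\varepsilon)r^3/3$. At least $\lfloor N/(2\nu)\rfloor$ of them occur in the sum in (\ref{eq:W}), so $W_B=\Omega(N(m+r^3))$. Conversely, eliminating the spare slacks first gives $\mu(B_k)\le\nnz(A)+r^3$ for every $k$. This proves Theorem~\ref{thm:W}.

For Corollary~\ref{cor:schedule}, use the starts $B_{2N-r}$ and $B_{2N+r}$. Their windows are disjoint from that of $B^\star$, and each takes $r$ pivots. The window of the second consists of hard columns, which gives its lower bound. On the path from the first, every basis is peelable. Moreover $a_{k+n+1}=a_{k+1}+a_{k+n}-a_k$ there, also after the perturbation, because the four columns are plain. Each product-form update thus has three nonzeros. An iteration takes $O(m)$ operations whether it refactorizes or applies all earlier updates. \qed

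\textbf{Solve vectors and initial weights.} On the warm paths, every solve vector has at most $r+d$ nonzeros. At $\eta=0$, the vector $\rho_p$ has entry $\pm1$ in the clock row and $\mp\lambda(j)\ne0$ in row $\sigma(j)$, for each window column $j$ that stays basic. These $r$ entries remain nonzero by Lemma~\ref{lem:perturb}. Hence $K_A$ and $K_B$ both lie between $rN$ and $3(r+d)N$. For the initial weights, $r+d$ rows need a solve with a peelable basis, at cost $O(m)$ each. The other rows are isolated and have weight one. The total is $O(Nm)$.

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

We describe one block through its dual, in which each variable is a row of the LP and each inequality is a column. We then combine two differently perturbed copies.

\subsection{A polygon with a long way around}

Let $n\ge2$ and $\kappa=1/(2n)$. Let $\Pi$ be the polygon in the $(t,z)$-plane with corners $Z_j=(4nj,\ j(2n-j))$ for $0\le j\le2n$. Its \emph{floor} is the inequality $-z\le0$, whose side joins $Z_0$ to $Z_{2n}$. For $1\le j\le 2n$, its $j$-th \emph{roof} side joins $Z_{j-1}$ to $Z_j$. This side has slope $\beta_j=(2n-2j+1)/(4n)$ and is given by an integer upper bound on $z-\beta_jt$. Note that $|\beta_j|<1/2$ and $\beta_1\ge1/4$. The block is
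\[
\max\ t+z+\sum_{i=1}^ny_i\quad\text{subject to}\quad(t,z)\in\Pi,\qquad
y_i\le0,\qquad y_i+\kappa z\le\kappa i\qquad(1\le i\le n).
\]
We call the last two inequalities the \emph{low} and \emph{high} columns of slot $i$.

Lift a point of $\Pi$ by setting $y_i=\min\{0,\kappa(i-z)\}$. Consider the lifts of the following $4n+1$ points, in order:
\begin{itemize}
\item $Z_0$, then the points of the first roof side at heights $z=1,\dots,n$;
\item $Z_1,\dots,Z_{2n-1}$, whose heights are at least $2n-1>n$;
\item the points of the last roof side at heights $z=n,\dots,1$, then $Z_{2n}$.
\end{itemize}
Over a corner, the tight inequalities are two sides of $\Pi$ and one column per slot. At height $i$ on the first or last roof side, they are that side, both columns of slot $i$, and one column of each other slot. In both cases these $n+2$ inequalities are linearly independent, so they form a strict basis. Consecutive bases differ in one column. So do the first and the last, which share the floor and all low columns.

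\subsection{DSE follows the roof}

Releasing a basic column $p$ moves the dual solution along $-\rho_p$, and $x_p=b^\top\rho_p$. Here $b$ is the all-ones vector. So $x_p<0$ exactly when the direction increases the objective, and the DSE score of a direction $D$ is $(b^\top D)^2/\|D\|_2^2$.

Releasing the only tight column of a slot lowers $y_i$ alone, which decreases the objective. Every other direction at a listed basis is a nonzero multiple of
\[
D=(1,\ \beta,\ -\kappa\beta\,\mathbf 1_H).
\]
Here $H$ is the set of slots whose high column stays tight. The number $\beta$ is the slope of the roof side that stays tight, or $0$ if none does. Since
\[
b^\top D=1+\beta(1-\kappa|H|)\ge1/2,
\]
such a direction improves the objective exactly when it increases $t$. In particular, no basic value is zero.

At $Z_{2n}$ no direction increases $t$, so its basis is the unique optimal one and is nondegenerate. At $Z_1,\dots,Z_{2n-1}$, only the forward direction along the roof increases $t$. The same is true at the $n$ intermediate points of the last side, since the horizontal direction into $\Pi$ decreases $t$ there.

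At $Z_0$ and at the $n$ intermediate points of the first side, two directions increase $t$. The horizontal one has score $1$. The one along the roof has $\beta=\beta_1\in[1/4,1/2)$ and score
\[
\frac{\big(1+\beta(1-\kappa|H|)\big)^2}{1+\beta^2(1+\kappa^2|H|)}
\ \ge\ \frac{1+\beta}{1+3\beta/4}\ \ge\ \frac{20}{19},
\]
where we used $\kappa|H|\le1/2$ and $\kappa^2|H|\le1/2$. By Lemma~\ref{lem:exchange}, DSE visits the whole list in $N=4n$ pivots, without ties.

All data of the block are polynomially bounded multiples of $1/(4n)$. In the transposed system of a listed basis, a subsystem of order two or three determines $t$ and $z$, and each remaining $y_i$ follows from one equation in which it has coefficient one. The entries of each inverse are therefore polynomially bounded and have a common polynomially bounded denominator. It follows that all basic values and nonbasic reduced costs have absolute value at least $n^{-O(1)}$.

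\subsection{Two copies}

Take $d$ and $R$ from Lemma~\ref{lem:random} with $\varepsilon=1/2$, and let $n=\lfloor(m-d)/2\rfloor-2$. Form the direct sum of two copies of the block and $d$ or $d+1$ spare rows, so that there are $m$ rows. As before, each spare row has right-hand side $1$ and a slack of cost $0$.

Warm A has the first copy at $Z_0$ and the second at its optimum. Warm B has the roles reversed. Both contain the spare slacks, and both have overlap $1-1/m$. A copy at its optimum has no negative variable, so DSE takes the $N$ pivots above in the other copy.

Now give each high column of the first copy the entry $\eta$ in $d$ spare rows. Give each high column of the second copy random entries as in Lemma~\ref{lem:random}, with the other $n-1$ slot rows of that copy eligible. By Lemma~\ref{lem:perturb} and the margins just established, some $\eta=m^{-O(1)}$ preserves the optimal basis and both paths for every outcome. Corresponding columns of the two copies have equally many nonzeros, so the counts on the two paths agree step by step.

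Every basis on these paths that has no high column of the second copy is peelable. Pivot first on the spare slacks, and then on each slot row that has only one basic column. What remains of a copy is a matrix of order two at $Z_1,\dots,Z_{2n-1}$, and a permuted triangular matrix at every other listed point. One of the copies is always at $Z_{2n}$, so at most one block of order two is left. This covers both starts and all of warm A's path. As $\nnz(A)=\Theta(m)$, we obtain $W_A=\Theta(m^2)$.

When the second copy is at one of $Z_1,\dots,Z_{2n-1}$, its part of the basis is a nonsingular direct summand of order $n+2$. It has $n$ marked columns with $n-1$ eligible rows each. By Lemma~\ref{lem:random} and a union bound, some outcome gives $\mu\ge(n+2)^3/6$ at all these $2n-1$ consecutive bases. Hence $W_B=\Omega(m^4)$, and $\mu\le m^3$ gives the matching upper bound. \qed

\section{Proof of Proposition~\ref{prop:upper}}

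\textbf{Part (a).} Each solve vector is nonzero, so $3N\le K\le3mN$. Likewise $m\le J\le m^2$. Finally, $\mu\le m^3$ and $\nnz(A)\ge m$ give $N\nnz(A)\le W\le(m^2+1)N\nnz(A)$. The three claims follow.

\textbf{Part (b).} Let $y^\star$ and $\bar c^\star$ belong to $B^\star$, and let $B$ be a reachable nonoptimal basis. Since $B$ is strict, a pivot from it increases the dual objective. Therefore
\[
0<b^\top y^\star-b^\top y=-\sum_{j\in B}x_j\bar c^\star_j .
\]
So some $j\in B$ has $x_j<0$ and $\bar c^\star_j>0$, and this $j$ is not in $B^\star$. Always letting such a column leave gives a path on which every basis shares at least $m-r$ columns with $B^\star$.

Since $B^\star$ is peelable, it can be permuted to block lower triangular form with diagonal blocks of order one, apart from at most one block of order two. To factorize a basis $B$ on the path, take the shared columns that belong to blocks of order one, and pivot on their diagonal entries in order. There are at least $m-r-2$ of them. Each pivot row is zero in the later columns of this set, so those columns are never modified, and each pivot row has at most $r+3$ nonzeros. These steps cost at most $(r+3)\nnz(A)$. The remaining matrix has order at most $r+2$, so
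\[
\mu(B)\le(r+3)\nnz(A)+(r+2)^3 .
\]
Substituting into (\ref{eq:W}) completes the proof. \qed

\end{document}
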